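# The Regret of Trading Accuracy against Cost in Classifier Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—A classifier chain divides a stream mining task among $M$ classifiers, each of which picks one of $K$ classification functions. Its reward is the end-to-end accuracy minus the cost. Existing guarantees that are linear in $K$ assume that each classifier has one function that is best whatever the others do. Costs destroy this property, and we remove it. Let the accuracy be any increasing supermodular function of the unknown component accuracies, and let the costs be additive and unknown. We prove that the optimal coefficient of $\sqrt n$ in the regret over $n$ periods is $K^{r/2}$ for an explicit integer $r$, up to factors polylogarithmic in $K$ for fixed $M$. The algorithm exchanges no messages and also has logarithmic regret. Under independent concepts and errors, we compute $r$ for every fusion rule and obtain matching bounds at every horizon. With only the overall reward observed, $r=2$ for conjunctions and $r=3$ for majority votes, however long the chain is. If the total cost is reported separately, $r=1$ for every monotone fusion rule.**

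## I. Introduction

Stream mining systems often detect a complex event by detecting several simpler concepts and fusing the results. Each concept is assigned to a classifier that holds a library of classification functions, some cheap and some accurate. The same design appears in workflows that assign a language model to each stage of a task [2], [3]. The accuracies and costs on the current data are unknown, and only the final outcome is scored. The system must therefore learn a good chain from end-to-end feedback.

Xu, Tekin and van der Schaar [1] formulated this as a bandit problem whose reward is accuracy minus cost. They obtained regret $O(K^M\ln n)$ in general and $O(K\ln n)$ under *monotone contribution*, an assumption under which the best function of a classifier does not depend on the other classifiers.

That assumption conflicts with the objective. Suppose two accuracies multiply, and each classifier has a free function of accuracy $1/2$ and a perfect function of cost $0.35$. Using zero, one or two perfect functions earns $0.25$, $0.15$ or $0.30$. An upgrade pays only if the other classifier also upgrades. So the favorable bound of [1] misses even this basic trade-off, while the general bound treats all chains as unrelated.

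This paper determines the dependence on $K$ without monotone contribution. We assume instead that accuracies are *complements*: improving one classifier helps at least as much when the others are better. The results are as follows.

1. The regret is governed by an integer $r$, the size of the largest group of classifiers whose joint improvement can be hidden from every smaller group. One algorithm has regret $\tilde O(\sqrt{K^rn})$ and $\tilde O(K^r\ln n/\Delta)$, where $\Delta$ is the reward gap (Theorem 1). The exponent in the first bound is optimal (Theorem 2).
2. With independent concepts and errors, every fusion rule has complementary accuracies, and $r$ can be read from its Fourier support (Theorem 3).
3. With the overall reward alone, every Boolean rule that uses two or more concepts has $r\ge2$. Reporting the total cost separately gives $r=1$ for all monotone rules. Knowing the accuracy ranking within each library gives $r=1$ for all rules.

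The difficulty is that the order of each library is hidden, and that exploration must stay among nearly optimal chains. These chains do not form a product set, so classifiers cannot be varied independently. We show that their rewards can be inferred from a few *monotone sections*, in which one classifier follows another. Each section is a problem of the same kind with one classifier fewer.

Throughout, $M$ is fixed, and $\tilde O$ hides powers of $\ln K$ only. The results concern regret; we do not claim computational efficiency.

## II. Related Works

The closest work after [1] is the factored bandit model of Zimmert and Seldin [4], which generalizes rank-one bandits [5]. They obtain logarithmic regret linear in $K$ without knowing the gaps. They still require each factor to have an arm that is best in every context, so the example above is outside their model.

If the reward is a sum of terms involving at most $D$ classifiers each, linear bandit algorithms give regret $\tilde O(\sqrt{K^Dn})$ [6]. The degree $D$ is the correct exponent in a related adversarial problem [7]. Conjunctions and majority votes have degree $M$, so this approach gains nothing for them. Recent work on cost-aware model assignment gives guarantees for a final selection, through kernel assumptions [2] or a latent model with a misspecification term [3]. It does not determine minimax cumulative regret.

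When the orders are known, supermodular maximization is classical [8], and Monge arrays of fixed dimension can be searched with nearly linearly many exact evaluations [9]. Noise can be handled through convex extensions [10], [11]. These have dimension of order $K$, so general convex bandit bounds give $K\sqrt n$ at best. With hidden orders, Hütter, Mao, Rigollet and Robeva [12] estimate Monge matrices from noisy observations of all entries. Table I summarizes the comparison.

| | Structure used | Best function may depend on others | Effective number of arms |
|---|---|---|---|
| Global learning [1] | None | Yes | $K^M$ |
| Local learning [1], and [4] | Dominant functions | No | $K$ |
| Linear bandits [6] | Degree $D$ | Yes | $K^D$ |
| This paper | Complementarity | Yes | $K^r$, optimal |

TABLE I. COMPARISON WITH EXISTING REGRET GUARANTEES

We borrow two ideas. The phases and confidence levels follow Auer and Ortner [13]. Inequality (10) is an approximate form of the fact that a sublattice of a product is determined by its two-coordinate projections [14].

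## III. System Model

### A. Accuracy, cost and reward

Write $[K]=\{1,\dots,K\}$, with $K\ge2$. Function $k$ of classifier $m$ has an unknown accuracy $\pi_{m,k}\in\Pi_m\subseteq[0,1]$ and an unknown expected cost $d_{m,k}$. A chain $a\in[K]^M$ has accuracy, expected cost and expected reward

$$v(a)=G(\pi_{1,a_1},\dots,\pi_{M,a_M}),\qquad d(a)=\sum_m d_{m,a_m},\qquad \mu(a)=v(a)-d(a).\tag{1}$$

This is the model of [1] with additive costs. Using $a$ produces a correctness bit $Z\in\{0,1\}$ and a total cost $W\in[0,B]$, with means $v(a)$ and $d(a)$. The pair is drawn afresh in each period from an unknown law that depends on $a$.

**Assumption 1 (Complementarity).** *The function $G:\prod_m\Pi_m\to[0,1]$ is nondecreasing and supermodular:*

$$G(x\vee y)+G(x\wedge y)\ge G(x)+G(y).$$

Here $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. No smoothness is assumed.

### B. Feedback and regret

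We consider three settings, indexed by $j$.

- **Setting 2 (overall reward).** Only $Z-W$ is observed, as in [1].
- **Setting 1 (separate cost).** Both $Z$ and $W$ are observed.
- **Setting 0 (ranked libraries).** Only $Z-W$ is observed, but each library is numbered in nondecreasing order of accuracy.

For a known horizon $n$, the regret is

$$R(n)=n\max_a\mu(a)-\mathbb E\sum_{s=1}^n\mu(a(s)).$$

Let $R_j^*(K,n)$ be the minimax regret in Setting $j$. The minimum is over all algorithms, which may know $G$ and be centralized. The maximum is over accuracies, costs and laws of $(Z,W)$.

### C. Interaction order

For a function $F$ on a product set, two points $x,y$, and a set $U$ of coordinates, define

$$\partial_UF(x,y)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}F(y_V,x_{-V}).$$

Let $j\in\{1,2\}$. An integer $k\ge2$ is *$j$-hidden* if, for every $\gamma>0$, there are $x,y$ and a set $S$ of size $k$ with $\partial_SG(x,y)\ne0$ and

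$$|\partial_UG(x,y)|\le\gamma\,|\partial_SG(x,y)|\quad\text{for all }U\subsetneq S,\ |U|\ge j.\tag{2}$$

The *interaction order* $r_j$ is the largest $j$-hidden integer, or $1$ if there is none. Set $r_0=1$. Setting 2 ignores single-classifier effects in (2) because costs can cancel them.

By definition, for $j\in\{1,2\}$ there is a constant $\Gamma\ge1$ such that, for all $x,y$ and all $|S|>r_j$,

$$|\partial_SG(x,y)|\le\Gamma\max_{U\subsetneq S,\ |U|\ge j}|\partial_UG(x,y)|.\tag{3}$$

An empty maximum is zero. In Setting 0 we put $\Gamma=1$ and do not use (3).

## IV. Learning Algorithm

Fix a setting and write

$$r=r_j,\qquad \ell=\lfloor\log_2K\rfloor+1,\qquad Q=K^r\ell^{M^3},\qquad \varepsilon_*=\sqrt{Q/n}.$$

The algorithm uses $G$ only through $r$ and $\Gamma$. All classifiers see the same feedback. With a common random seed loaded at initialization, each can run its own copy, so no messages are needed at runtime.

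### A. Candidates and phases

A *candidate* consists of a total order on each library and functions $v:[K]^M\to[0,1]$ and $d:[K]^M\to[0,B]$. We require that $d$ is additive and that $v$ is nondecreasing and supermodular in these orders. In Settings 1 and 2, $v$ must also satisfy (3). In Setting 0, the orders must be the given ones. The true instance, ordered by accuracy, is a candidate.

The algorithm maintains a set $\mathcal V$, initially containing all candidates. Let $\mu^+(a)$ and $\mu^-(a)$ be the supremum and infimum of $\mu(a)$ over $\mathcal V$. The *observed means* are $\mu$ and, in Setting 1, also $v$. The *width* of $a$ is the supremum of the differences between two members of $\mathcal V$ in an observed mean at $a$.

(1) *Exploration phases.* For $i=0,1,\dots$, while $\varepsilon_i=2^{-i}(B+1)\ge\varepsilon_*$, compute

$$L=\max_a\mu^-(a),\qquad g(a)=\max\{\varepsilon_i,\ L-\mu^+(a)\}.\tag{4}$$

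Keep $L$ and $g$ fixed during the phase, and run $\mathrm{Settle}([K]^M,\varepsilon_i,\varepsilon_i/2)$, defined below.

This procedure *queries* some chains to width $\eta\varepsilon_i$, for a constant $\eta$ given in (6). A query uses the chain for

$$s_i=\left\lceil\frac{2(B+1)^2}{\eta^2\varepsilon_i^2}\ln\frac{4K^M\varepsilon_i^2}{\varepsilon_*^2}\right\rceil$$

periods. It then deletes every candidate with an observed mean at that chain more than $\eta\varepsilon_i/2$ from the empirical mean. No chain is queried twice in a phase.

(2) *Exploitation phase.* After the last exploration phase, use a maximizer of $\mu^-$. If $\mathcal V$ ever becomes empty, stop exploring and use the maximizer of $\mu^-$ computed at the start of the current phase.

### B. Exploration by monotone sections

We work on *grids* $X=X_1\times\dots\times X_t$, where each $X_p$ is a subset of a library and each point represents a chain. The initial grid is $[K]^M$. Given $p\ne q$, a set $Y\subseteq X_q$ and a map $\beta:Y\to X_p$, the *section*

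$$\{c\in X:\ c_q\in Y,\ c_p=\beta(c_q)\}$$

is a grid of dimension $t-1$, indexed by the coordinates other than $p$. It is *monotone* if $\beta$ is nondecreasing for every member of $\mathcal V$.

To find monotone sections without knowing the orders, we measure the loss from exchanging functions between two chains:

$$g_{pq}(x,y)=\min\{g(c):c\in X,\ c_p=x,\ c_q=y\},$$

$$e_{pq}(a,a')=g_{pq}(a_p,a'_q)+g_{pq}(a'_p,a_q).$$

A partition of a set of chains is *$(p,q)$-separated at level $h$* if

$$e_{pq}\le16h\ \text{ within each part},\qquad e_{pq}>72h\ \text{ between different parts}.\tag{5}$$

Within a part, the two classifiers can be recombined at little loss. Between parts, they must move in the same direction (Lemma 3).

Put $\Gamma_M=\Gamma$ and $\Gamma_{t-1}=4^{t+1}\Gamma_t^2$. The following procedure reduces the width of every $a\in X$ with $g(a)\le h$ to at most $\omega$.

**Procedure $\mathrm{Settle}(X,h,\omega)$.** Let $t$ be the dimension of $X$. If $t\le r$, query every $a\in X$ with $g(a)\le h$. Otherwise put $\zeta=\omega/(2^{t+4}\Gamma_t)$, and repeat the following round while

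$$A=\{a\in X:\ g(a)\le h,\ \text{width of }a>\omega\}$$

is nonempty.

1. Find a largest $A'\subseteq A$ that has a $(p,q)$-separated partition $\mathcal P_{pq}=\mathcal P_{qp}$ at level $h$ for every pair $p\ne q$.
2. For each ordered pair $(p,q)$, each sign $\pm$ and each part $P\in\mathcal P_{pq}$, independently draw a uniform member of $P$. For $a\in P$, let $\beta^\pm_{pq}(a_q)$ be the $p$-th coordinate of that member.
3. For each of the $2t(t-1)$ resulting sections $X^\pm_{pq}$, run $\mathrm{Settle}(X^\pm_{pq},64t^2h,\zeta)$.

Lemma 3 shows that the maps in Step 2 are well defined and that the sections are monotone. Each drawn chain lies in its own section, so every round shrinks $A$ and the procedure terminates. All queries occur in dimension $r$. They concern chains with $g\le\Lambda\varepsilon_i$ and require width $\eta\varepsilon_i$, where

$$\Lambda=\prod_{t=r+1}^M64t^2,\qquad \eta=\frac12\prod_{t=r+1}^M\frac1{2^{t+4}\Gamma_t}.\tag{6}$$

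### C. Regret bounds

**Theorem 1.** *Under Assumption 1, in each of the three settings, the algorithm satisfies*

$$R(n)\le C\,\ell^{M^3/2}\sqrt{K^{r}n}\qquad\text{and}\qquad R(n)\le C\,\ell^{M^3}\,\frac{K^r(1+\ln n)}{\Delta},$$

*where $\Delta$ is the smallest positive gap between the optimal expected reward and that of another chain. The constant $C$ depends only on $M$, $B$ and $\Gamma$.*

*Proof:* See Appendix A. ■

Unlike the algorithms of [1], this one does not need to know a gap. The next theorem shows that the exponent $r$ cannot be reduced.

**Theorem 2.** *Let Assumption 1 hold and let $B\ge2^{M+3}$. In Setting 1, suppose also that $G$ is bounded away from $0$ and $1$. There is $c>0$, independent of $K$, such that for every $K\ge2$,*

$$c\,K^{r_j/2}\ \le\ \sup_{n\ge1}\frac{R^*_j(K,n)}{\sqrt n}\ \le\ C\,\ell^{M^3/2}K^{r_j/2}.$$

*Proof:* See Appendix B. ■

Thus the effective number of arms is always an integer power of $K$, up to logarithms. In Setting 2 the lower bound uses random costs with an unknown law. Such noise matters, since small deterministic costs can be read off from $Z-W$.

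## V. Results for Fusion Rules

Let the label be $\sigma(y_1,\dots,y_M)$, where the concepts $y_m$ are independent, nondegenerate and finitely valued, and $\sigma$ is not constant. A function of skill $\rho\in[0,1]$ outputs its concept with probability $\rho$, and otherwise outputs a fresh draw from the same distribution. Different classifiers do so independently, and the chain applies $\sigma$ to their outputs. For fair binary concepts, this just says that each function errs independently with probability at most $1/2$.

Accuracy is an increasing affine function of skill, so we may write $G$ in terms of skills. Let $\mathbf 1_z=\sum_T\mathbf 1_z^{=T}$ be the orthogonal decomposition of the indicator of $\{\sigma=z\}$ [15, Ch. 8]. Resampling concept $m$ with probability $1-\rho_m$ multiplies each component with $m\in T$ by $\rho_m$. Hence

$$G(\rho)=\sum_{T\subseteq[M]}\lambda_T\prod_{m\in T}\rho_m,\qquad \lambda_T=\sum_z\mathbb E\big[(\mathbf 1_z^{=T})^2\big]\ge0.\tag{7}$$

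The coefficients are nonnegative, so Assumption 1 holds for every $\sigma$.

Let $\mathcal S=\{T:\lambda_T>0\}$ be the Fourier support. Call $S$ *$j$-isolated* if some $T\in\mathcal S$ contains $S$, and every $T'\in\mathcal S$ with $T'\subseteq T$ either contains $S$ or meets it in fewer than $j$ elements.

**Theorem 3.** *For the accuracy function (7) and $j\in\{1,2\}$, the order $r_j$ is the largest size of a $j$-isolated set. If $B\ge2^{M+3}$, then in all three settings, for all $K\ge2$ and $n\ge1$,*

$$c\min\{n,\sqrt{K^{r_j}n}\}\ \le\ R_j^*(K,n)\ \le\ C\,\ell^{M^3/2}\min\{n,\sqrt{K^{r_j}n}\},$$

*where $c,C>0$ do not depend on $K$ or $n$.*

*Proof:* See Appendix C. ■

Consider Boolean rules on binary concepts. For AND and OR, $\mathcal S$ contains every set. For the majority of an odd number of fair concepts, its nonempty members are the sets of odd size [15, Ch. 5]. For the parity of fair concepts, its only nonempty member is $[M]$. Table II follows.

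| Fusion rule | Overall reward | Separate cost | Ranked libraries |
|---|---|---|---|
| AND or OR, $M\ge2$ | $K\sqrt n$ | $\sqrt{Kn}$ | $\sqrt{Kn}$ |
| Majority, odd $M\ge3$ | $K^{3/2}\sqrt n$ | $\sqrt{Kn}$ | $\sqrt{Kn}$ |
| Parity | $K^{M/2}\sqrt n$ | $K^{M/2}\sqrt n$ | $\sqrt{Kn}$ |

TABLE II. MINIMAX REGRET FOR $n\ge K^{r_j}$, UP TO POWERS OF $\ln K$

There are two general consequences. First, a monotone Boolean rule has $\{m\}\in\mathcal S$ for every concept $m$ that it uses, so $r_1=1$. This gives the linear dependence on $K$ sought in [1], for arbitrary additive costs. Second, a Boolean rule that uses two or more concepts is not additive. Its support therefore contains a set of size at least two, and $r_2\ge2$. For these rules, the overall reward alone cannot give regret $\tilde O(\sqrt{Kn})$.

## VI. Conclusion

For complementary classifiers with additive costs, the effective number of arms is $K^r$, where $r$ is the largest interaction that the feedback can conceal. Neither a dominant function nor a low-degree reward is needed. The value of $r$ depends on the feedback: subtracting the cost before reporting it can multiply the regret by a power of $K$. The dependence on $M$ in our bounds is large and has not been optimized, and our algorithm uses exhaustive search. Improving both remains open.

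## Appendix A
## Proof of Theorem 1

A *second difference* is a difference $\partial_U$ with $|U|=2$. We use four elementary facts.

- A second difference of a supermodular function is nonnegative if the two coordinates move in the same direction, and nonpositive otherwise.
- For $|U|\ge2$, the difference $\partial_U$ is a signed sum of $2^{|U|-2}$ second differences in any chosen pair of coordinates of $U$.
- For $|U|\ge2$, we have $\partial_U\mu=\partial_Uv$, because costs are additive.
- For disjoint $U$ and $V$,

$$\partial_UF\big((y_V,x_{-V}),y\big)=\sum_{V'\subseteq V}\partial_{U\cup V'}F(x,y).\tag{8}$$

In phase $i$, associate with each candidate the submodular function $f=L+2\varepsilon_i-\mu$.

**Lemma 1.** *Throughout each phase, every member of $\mathcal V$ satisfies $g\le f\le4g$.*

*Proof:* We first show that $\mu^+-\mu^-\le g$ at the start of every phase. This holds initially because $\varepsilon_0=B+1$. Phase $i$ reduces the width to $\varepsilon_{i+1}$ wherever $g=\varepsilon_i$. Elsewhere $g=L-\mu^+$, and this quantity can only increase as candidates are deleted. The claim follows by induction.

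It gives $f\le2\varepsilon_i+(L-\mu^+)+g\le4g$. If $g=L-\mu^+$, then clearly $f\ge g$. If $g=\varepsilon_i$, then $\mu^+\le\mu^-+\varepsilon_i\le L+\varepsilon_i$, so again $f\ge g$. ■

**Lemma 2.** *On every grid of dimension $t$ obtained through monotone sections, each member of $\mathcal V$ has additive $d$ and nondecreasing supermodular $v$. In Settings 1 and 2, $v$ satisfies (3) there with constant $\Gamma_t$.*

*Proof:* A monotone section is a sublattice, so only (3) needs proof. Suppose it holds in dimension $t$, and let $\tilde v$ be the restriction of $v$ to a monotone section $c_p=\beta(c_q)$.

Take points $x,y$ of the section and a set $S$ of its coordinates with $|S|>r$. If $q\notin S$, the differences involved are differences of $v$, and we are done. Otherwise write $S=\{q\}\cup S'$, where $S'\neq\emptyset$. Let $m$ be the maximum on the right of (3) for $\tilde v$.

Moving $q$ in the section means moving $p$ and then $q$ in the original grid, in the same direction. Put $x'=(y_p,x_{-p})$. For $U\subseteq S'$, define

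$$\alpha_U=\partial_{U\cup\{p\}}v(x,y),\qquad \alpha'_U=\partial_{U\cup\{q\}}v(x',y).$$

Then

$$\partial_{U\cup\{q\}}\tilde v=\alpha_U+\alpha'_U,\qquad \partial_Uv(x',y)=\partial_U\tilde v+\alpha_U.$$

We claim that $|\alpha_U|,|\alpha'_U|\le4^tm$ whenever $U\subsetneq S'$ and $|U|+1\ge j$. If $U$ is empty, then $j=1$. The two terms have the same sign by monotonicity, so each has size at most $m$.

Otherwise choose $u\in U$. Expand $\alpha_U$ into second differences in $(p,u)$, and $\alpha'_U$ into second differences in $(q,u)$. Corresponding terms have the same sign. Their sum is a second difference of $\tilde v$ in $(q,u)$, which has size at most $2^tm$ by (8). Each expansion has at most $2^t$ terms, which proves the claim.

Applying (3) to $S'\cup\{p\}$ at $(x,y)$ now gives $|\alpha_{S'}|\le4^t\Gamma_tm$. Applying it to $S'\cup\{q\}$ at $(x',y)$ gives $|\alpha'_{S'}|\le\Gamma_t(m+4^t\Gamma_tm)$. Hence $|\partial_S\tilde v|\le4^{t+1}\Gamma_t^2m$. ■

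Fix such a grid $X$, of dimension $t\ge2$, and a candidate. Since $f$ is nonnegative and submodular,

$$f\Big(\bigvee_kc^k\Big)\le\sum_kf(c^k),\qquad f\Big(\bigwedge_kc^k\Big)\le\sum_kf(c^k).\tag{9}$$

Let $f_{pq}(x,y)$ be the minimum of $f$ over points with $(c_p,c_q)=(x,y)$. Taking the meet and join of minimizers shows that $f_{pq}$ is submodular. Lemma 1 gives $g_{pq}\le f_{pq}\le4g_{pq}$.

If $c^{pq}$ attains $f_{pq}(c_p,c_q)$, then $c=\bigvee_p\bigwedge_{q\ne p}c^{pq}$. Indeed, the inner meet is at most $c$ and agrees with $c$ in coordinate $p$. Therefore

$$f(c)\le\sum_p\sum_{q\ne p}f_{pq}(c_p,c_q).\tag{10}$$

**Lemma 3.** *Let $A\subseteq\{a\in X:g(a)\le h\}$ and $p\ne q$.*

*(a) Some subset of $A$ of size at least $|A|/(73\ell^2)$ has a $(p,q)$-separated partition at level $h$.*

*(b) Take two parts of any such partition of a subset of $A$. For every member of $\mathcal V$, all chains of one part lie strictly below all chains of the other in both coordinates $p$ and $q$.*

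*Proof:* Fix a member of $\mathcal V$. Number $X_p$ and $X_q$ from $1$ in its orders, and write $F=f_{pq}$. Define the *mass* of a rectangle $[x,x']\times[y,y']$ as

$$F(x,y')+F(x',y)-F(x,y)-F(x',y').$$

It is the sum of the nonnegative masses of the unit squares in the rectangle.

For $a,a'\in A$, let $m(a,a')$ be the mass of the rectangle spanned by their $(p,q)$-coordinates. Put $E=F(a_p,a'_q)+F(a'_p,a_q)$, so that $e_{pq}\le E\le4e_{pq}$. Call the pair *concordant* if one chain is strictly below the other in both coordinates. Since $F(a_p,a_q)\le4h$ on $A$,

$$m\le E\le m+8h\ \text{ for concordant pairs},\qquad m+E\le8h\ \text{ for all other pairs}.\tag{11}$$

(b) By (5) and (11), pairs within a part have mass at most $64h$. Pairs from different parts are concordant and have mass above $64h$. If a chain $a'$ lay between two chains $a,a''$ of another part, we would have $m(a,a')\le m(a,a'')$, a contradiction. Each chain of either part is thus on one side of the whole other part, which proves (b).

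(a) For $a\in A$, put

$$\mathrm{lo}(a)=\min\{c_p:c\in A,\ c_q\ge a_q\},\qquad \mathrm{hi}(a)=\max\{c_p:c\in A,\ c_q\le a_q\}.$$

Both are nondecreasing functions of $a_q$, and $\mathrm{lo}(a)\le a_p\le\mathrm{hi}(a)$. Let $\xi(a)$ be the unique integer in $[\mathrm{lo}(a),a_p]$ divisible by the highest power of two. Define $\xi'(a)$ likewise in $[a_p,\mathrm{hi}(a)]$. Keep the chains with the most common pair of these powers, which is at least an $\ell^{-2}$ fraction of $A$. Group them by $(\xi,\xi')$.

*The groups are strictly ordered in both coordinates.* Suppose $\xi(a)<\xi(a')$. An integer between these two is divisible by a higher power of two, so it belongs to neither defining interval. Thus $a_p<\mathrm{lo}(a')\le a'_p$. Also $\mathrm{lo}(a)<\mathrm{lo}(a')$, which forces $a_q<a'_q$. If $\xi'(a)<\xi'(a')$, the same argument gives $\mathrm{hi}(a)<a'_p$, and hence the same two conclusions.

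*The bounding rectangle of a group has mass at most $8h$.* Its $p$-range lies in $[\xi,\xi']$. Let $[y,y']$ be its $q$-range. By the definitions of $\mathrm{lo}$ and $\mathrm{hi}$, there are $c,c'\in A$ with

$$c_p\le\xi,\quad c_q\ge y',\qquad c'_p\ge\xi',\quad c'_q\le y.$$

This pair is not concordant, and its rectangle contains the group. Now use (11).

Scan the groups in order, greedily merging them into maximal consecutive blocks whose bounding rectangles have mass at most $8h$. Within a block, (11) gives $e_{pq}\le16h$. Any two consecutive blocks have a joint bounding rectangle of mass above $8h$.

Keep the blocks in the residue class of indices modulo $73$ that contains the most chains. Between any two kept blocks lie $36$ disjoint pairs of consecutive blocks. So chains from different kept blocks have $m>288h$, and $e_{pq}\ge m/4>72h$. ■

Part (b) shows that $a_q$ determines the part containing $a$, and that each map $\beta^\pm_{pq}$ is nondecreasing for every member of $\mathcal V$. All sections used by the algorithm are therefore monotone.

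The next lemma shows when a chain is determined without being queried.

**Lemma 4.** *Let $t>r$. Suppose some member $(v,d)$ of $\mathcal V$ has $b_p^-<a_p<b_p^+$ for every $p$. Suppose that all second differences of $v$ within*

$$H=\prod_p\{b_p^-,a_p,b_p^+\}$$

*have size at most $\zeta$, and that every point of $H\setminus\{a\}$ has width at most $\zeta$. Then $a$ has width at most $2^{t+4}\Gamma_t\zeta$.*

*Proof:* Let $(v',d')$ be any member of $\mathcal V$. For a corner $b\in\prod_p\{b_p^-,b_p^+\}$, take differences at $(b,a)$. For $|U|\ge2$ we have $|\partial_Uv|\le2^{t-2}\zeta$. If also $U\ne[t]$, the difference does not involve the point $a$. Comparing $\mu$ with $\mu'$ then gives

$$|\partial_Uv'|\le2^t\zeta\qquad(2\le|U|<t).\tag{12}$$

We claim that some corner satisfies

$$|\partial_{[t]}v'|\le2^{t+2}\Gamma_t\zeta.\tag{13}$$

In Setting 2, this follows for any corner from (12) and Lemma 2.

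Next suppose that, for some $p$, the order of $v'$ also has $b_p^-<a_p<b_p^+$. This always holds in Setting 0. Take $b=b^-$ and any $q\ne p$. Expand $\partial_{[t]}v'$ into $2^{t-2}$ second differences for the moves $b_p^-\to a_p$ and $b_q^-\to a_q$. By supermodularity, extending the first move to $b_p^-\to b_p^+$ can only increase the size of each term. The extended difference avoids $a$, so it is within $4\zeta$ of the same difference of $v$. Each term thus has size at most $5\zeta$, and (13) follows.

It remains to treat Setting 1 when there is no such $p$. For each $p$, one of the moves $b_p^-\to a_p$ and $a_p\to b_p^+$ is then upward for $v$ and downward for $v'$. Let $b_p$ be its endpoint other than $a_p$. With the other coordinates at $b^-$, both ends of the move have width at most $\zeta$. Monotonicity of $v$ and $v'$ implies that the move changes $v$ by at most $2\zeta$. Changing the other coordinates from $b^-$ to $b$ alters this increment by at most $(t-1)\zeta$. Hence $|\partial_{\{p\}}v'|\le(t+3)\zeta$ for every $p$. Together with (12) and Lemma 2, this proves (13).

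Finally, since $t\ge2$, every observed mean $\psi$ satisfies $\partial_{[t]}\psi=\partial_{[t]}v$. Solving for the term at $a$ gives

$$|\psi(a)-\psi'(a)|\le|\partial_{[t]}v|+|\partial_{[t]}v'|+(2^t-1)\zeta\le2^{t+3}\Gamma_t\zeta.$$

The triangle inequality bounds the width by twice this amount. ■

**Lemma 5.** *Fix the answers to all possible queries in a phase. Suppose the true candidate is in $\mathcal V$ and is consistent with all these answers. Then the expected number of queries in the phase is $O(Q/\ell)$.*

*Proof:* Consider one round of $\mathrm{Settle}(X,h,\omega)$ in dimension $t>r$, and use the true orders and the true $f$. The ratio $h/\zeta$ is a constant determined by $M,r,t$ and $\Gamma$. Applying Lemma 3(a) successively to all pairs gives

$$|A'|\ge|A|\,(73\ell^2)^{-t(t-1)/2}.\tag{14}$$

We show that, in expectation, the round settles a constant fraction of $A'$.

*Step 1: Cells with little interaction.* Fix $p$ and sort $A'$ by coordinate $p$, breaking ties arbitrarily. By Lemma 3(b), the parts of each $\mathcal P_{pq}$ are intervals in this list. Call the intervals of their common refinement, over $q\ne p$, the *$p$-classes*.

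Let $J$ be a $p$-class, with extreme $p$-coordinates $x^-\le x^+$. For $q\ne p$, let $[y_q^-,y_q^+]$ be the $q$-range of the part of $\mathcal P_{pq}$ containing $J$. By (5),

$$f_{pq}(x^-,y_q^+)\le64h,\qquad f_{pq}(x^+,y_q^-)\le64h.$$

Take the join over $q$ of minimizers of the first kind, and the meet of minimizers of the second kind. By (9), we obtain points $(x^-,z^+)$ and $(x^+,z^-)$, each with $f\le64th$, such that $z_q^-\le y_q^-\le y_q^+\le z_q^+$ for all $q\neq p$.

The function $\varphi(x)=f(x,z^-)-f(x,z^+)$ is nondecreasing by submodularity. Since $f\ge0$,

$$\varphi(x^+)-\varphi(x^-)\le f(x^+,z^-)+f(x^-,z^+)\le128th.$$

Split $J$ into at most $N=\lfloor128th/\zeta\rfloor+1$ intervals on which $\varphi(a_p)$ varies by at most $\zeta$. Call them *$p$-cells*.

Let $x\le x'$ be $p$-coordinates from one cell. For $z^-\le z\le z^+$, the increment $f(x',z)-f(x,z)$ lies between its values at $z^+$ and $z^-$. It therefore varies by at most $\varphi(x')-\varphi(x)\le\zeta$ over all such $z$.

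*Step 2: Most chains are far from the ends of their cells.* For a $p$-class $J$, let $s(J)$ be the size of the smallest part containing it, among the partitions $\mathcal P_{pq}$ with $q\ne p$. The first member of $J$ is the first member of one of the parts containing $J$. Different classes give different pairs of a partition and a part in this way. Hence

$$\sum_Js(J)\le(t-1)|A'|.$$

Put $\gamma=1/(4Nt^2)$. Call $a\in J$ *$p$-bad* if its position in its $p$-cell, counted from one of the two ends starting at $1$, is less than $\gamma s(J)$. There are at most $2\gamma N\sum_Js(J)$ such chains. Summing over $p$ shows that at least half of $A'$ is *good*, meaning not $p$-bad for any $p$.

*Step 3: A good chain is settled with constant probability.* Fix a good chain $a$. For each $p$, choose $q(p)$ so that the part of $\mathcal P_{p\,q(p)}$ containing $a$ is smallest. Put

$$b_p^\pm=\beta^\pm_{p\,q(p)}(a_{q(p)}).$$

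With probability at least $\gamma$, the draw defining $b_p^-$ falls in the $p$-cell of $a$, at or before $a$. With probability at least $\gamma$, the draw defining $b_p^+$ falls in that cell, at or after $a$. These $2t$ draws are independent, so all succeed with probability at least $\gamma^{2t}$. Assume that they do.

If $a_p\in\{b_p^-,b_p^+\}$ for some $p$, then $a$ lies in a section and is settled by the recursive call. Otherwise consider the box $H$ of Lemma 4.

For $c\in H$, each $c_p$ is the $p$-th coordinate of a member of the $p$-cell of $a$. Thus, for each pair $p\ne q$, both $c_p$ and $c_q$ come from members of the part of $\mathcal P_{pq}$ containing $a$. This has three consequences.

- By (5) and (10), $g(c)\le f(c)\le64t^2h$.
- If $c_p=b_p^\pm$, then $c\in X^\pm_{p\,q(p)}$. So every point of $H\setminus\{a\}$ has width at most $\zeta$ after the recursive calls.
- For every $p$, the context $c_{-p}$ lies between the vectors $z^-$ and $z^+$ of the $p$-class of $a$. By Step 1, all second differences of $f$, and hence of $v$, within $H$ have size at most $\zeta$.

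Lemma 4 now shows that $a$ has width at most $\omega$.

*Step 4: Counting queries.* By (14), each round removes an expected fraction at least $\theta$ of $A$, where $\theta=\Omega(\ell^{-t(t-1)})$. Widths never increase. The probability that more than $s$ rounds are needed is thus at most $K^t(1-\theta)^s$, and the expected number of rounds is $O(\ell^{t(t-1)+1})$.

Each round makes $2t(t-1)$ recursive calls, and these bounds hold conditionally on any history. A call in dimension $r$ makes at most $K^r$ queries. The result follows because $\sum_{t=2}^M(t(t-1)+1)\le M^3-1$. ■

*Proof of Theorem 1:* If $\varepsilon_*>B+1$, both bounds follow from $R(n)\le(B+1)n$ and $\Delta\le B+1$. Otherwise let $I$ be the index of the last exploration phase.

For the analysis, draw in advance the $s_i$ observations of every chain for each phase $i$. Say that phase $i$ *fails* if some empirical observed mean differs from its expectation by more than $\eta\varepsilon_i/2$. By Hoeffding's inequality, this has probability at most $(\varepsilon_*/\varepsilon_i)^2$. The event is independent of the algorithm's random draws.

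Suppose no phase before $i$ fails. Then every chain used from the start of phase $i$ onward has gap at most $4\Lambda\varepsilon_i$. To see this, note that the chain has $g\le\Lambda\varepsilon_{i'}$ in some phase $i'\ge i$, where we also define (4) at $i'=I+1$ for the exploitation phase. Since $L-\mu^+$ increases over time, the chain has $g\le\Lambda\varepsilon_i$ in phase $i$. By Lemma 1, its gap is at most $f\le4\Lambda\varepsilon_i$.

There are now three contributions to the expected regret.

- Phase $i$, when no phase up to $i$ fails, contributes
$$O\Big(\frac Q\ell\,s_i\,\varepsilon_i\Big)=O\Big(\frac Q{\varepsilon_i}\Big(1+\ln\frac{\varepsilon_i}{\varepsilon_*}\Big)\Big)$$
by Lemma 5.
- A first failure in phase $i$ contributes at most $(\varepsilon_*/\varepsilon_i)^2\cdot4\Lambda\varepsilon_in=4\Lambda Q/\varepsilon_i$, counting all periods from the start of that phase.
- Exploitation after no failures contributes at most $4\Lambda\varepsilon_{I+1}n\le4\Lambda Q/\varepsilon_{I+1}$, where $\varepsilon_*/2\le\varepsilon_{I+1}<\varepsilon_*$.

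Their sum is $O(Q/\varepsilon_*)=O(\sqrt{Qn})$, which is the first bound. Every contribution with $4\Lambda\varepsilon_i<\Delta$ is zero, because only optimal chains are then used. The remaining contributions sum to $O(Q(1+\ln n)/\Delta)$. ■

## Appendix B
## Proof of Theorem 2

The upper bound is Theorem 1. If $r_j=1$, give all functions of each classifier the same accuracy, and let only the first classifier have costs. This contains a Bernoulli $K$-armed bandit, whose minimax regret is at least $c\min\{n,\sqrt{Kn}\}$ [16].

Now let $k=r_j\ge2$. Choose $x,y,S$ satisfying (2) with $\gamma=2^{-k-2}K^{-k/2}$, and put $\delta=\partial_SG(x,y)$.

*We may assume $\delta>0$.* If $j=k=2$, condition (2) is vacuous, and exchanging $x_m$ with $y_m$ for one $m\in S$ reverses the sign of $\delta$. In all other cases, (8) shows that every second difference within $S$, with the rest of $S$ at $y$, has the sign of $\delta$. It therefore suffices to find two coordinates that move in the same direction. Such a pair exists if $k\ge3$. If $j=1$, every first difference with the rest of $S$ at $y$ also has the sign of $\delta$. By monotonicity, all coordinates of $S$ then move in the same direction.

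*The instances.* Choose $\theta\in[K]^S$ uniformly. For $m\in S$, function $\theta_m$ has accuracy $y_m$. Every other function of any classifier $m$ has accuracy $x_m$. For a chain $a$, put

$$U=\{m\in S:a_m=\theta_m\},\qquad G_U=G(y_U,x_{-U}),\qquad u_U=\sum_{V\subseteq U,\ |V|\ge j}\partial_VG(x,y).$$

Then

$$|u_U|\le\tfrac14\delta K^{-k/2}\quad(U\ne S),\qquad |u_S-\delta|\le\tfrac14\delta.\tag{15}$$

In Setting 1, let all costs be zero. The observation is then Bernoulli with mean $G_U=G_\emptyset+u_U$.

In Setting 2, we have $u_U=G_U-G_\emptyset-\sum_{m\in U}\partial_{\{m\}}G$, so $|u_U|\le M+1\le2^M$. In each period, draw independent Bernoulli variables $Z_V$ with means $G_V$, for $V\subseteq S$, and $Y$ with mean $\frac12+2^{-M-2}u_U$. Set

$$Z=Z_U,\qquad W=2^{M+3}-\sum_{V\ne U}Z_V-2^{M+2}Y.$$

The cost lies in $[0,B]$ and is independent of $Z$. Its mean is a constant plus $\sum_{m\in U}\partial_{\{m\}}G$, so it is additive. The observation is

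$$Z-W=\sum_{V\subseteq S}Z_V+2^{M+2}Y-2^{M+3},$$

whose law depends on $U$ only through that of $Y$.

In both settings, $\mu(a)$ is a constant plus $u_U$. By (15), every period with $U\ne S$ incurs regret at least $\delta/2$. The relative entropy of the observation law for $\emptyset$ with respect to that for $U$ is at most $\kappa u_U^2$, for a constant $\kappa$. This follows from data processing and the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

*The regret.* Let $P_\theta$ be the law of the $n$ chosen chains. Let $P_0$ be that law when every observation has the distribution for $U=\emptyset$. The choices depend on only $n-1$ observations. Under $P_0$, they are independent of $\theta$, so each has $U=S$ with probability $K^{-k}$. The chain rule and (15) give

$$\mathbb E_\theta\,\mathrm{KL}(P_0\|P_\theta)\le2\kappa(n-1)\delta^2K^{-k}.$$

If this is at most $1/8$, Pinsker's inequality bounds the average fraction of periods with $U=S$ by $K^{-k}+\frac14\le\frac12$. Consequently,

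$$(n-1)\delta^2\le\frac{K^k}{16\kappa}\quad\Longrightarrow\quad R_j^*(K,n)\ge\frac{n\delta}4.\tag{16}$$

Taking $n=\lfloor K^k/(16\kappa\delta^2)\rfloor+1$ gives $R_j^*(K,n)\ge\sqrt{K^kn}/(16\sqrt\kappa)$. ■

## Appendix C
## Proof of Theorem 3

Write $x^T=\prod_{m\in T}x_m$. From (7),

$$\partial_UG(x,y)=(y-x)^U\sum_{T\supseteq U}\lambda_Tx^{T\setminus U}.\tag{17}$$

Suppose $S$ is not $j$-isolated. For each $T\in\mathcal S$ containing $S$, there is $T'\in\mathcal S$ with $T'\subseteq T$ such that $U=T'\cap S$ satisfies $j\le|U|<|S|$. All factors lie in $[0,1]$, and $T'\setminus U\subseteq T\setminus S$. Hence

$$|y-x|^S\,x^{T\setminus S}\le|y-x|^U\,x^{T'\setminus U}\le\frac{|\partial_UG(x,y)|}{\lambda_{T'}}.$$

Multiplying by $\lambda_T$ and summing over $T$ proves (3) for $S$. So no integer larger than the size of every $j$-isolated set is $j$-hidden.

Conversely, let $S$ be $j$-isolated with witness $T$, and let $k=|S|\ge2$. Set $x=1$ on $T\setminus S$ and $x=0$ elsewhere. Obtain $y$ by raising the coordinates in $S$ to $\tau\in(0,1]$. For $U\subseteq S$, equation (17) becomes

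$$\partial_UG(x,y)=\tau^{|U|}\sum_{T'\subseteq T,\ T'\cap S=U}\lambda_{T'}.$$

This vanishes when $j\le|U|<k$. For $U=S$ it equals $\delta=w\tau^k$, for a constant $w\ge\lambda_T>0$. Thus $k$ is $j$-hidden. Every singleton contained in a member of $\mathcal S$ is $j$-isolated, so the formula for $r_j$ holds also when $r_j=1$.

The upper regret bound follows from Theorem 1 and $R(n)\le(B+1)n$. The lower bound for $r_j=1$ was given in Appendix B.

For $k=r_j\ge2$, the construction above satisfies (2) with $\gamma=0$ and allows any $\delta\in(0,w/2]$. In Setting 1 the accuracies used are $G(x)$ and $G(x)+\delta$. They lie in $[\lambda_\emptyset,1-w/2]$, because $G(x)\ge\lambda_\emptyset>0$ and $G(x)+w\le1$. So in both settings $\kappa$ is independent of $K$ and $n$. Apply (16) with

$$\delta=\min\left\{\frac w2,\ \sqrt{\frac{K^k}{16\kappa n}}\right\}$$

to obtain $R_j^*(K,n)\ge c\min\{n,\sqrt{K^kn}\}$. ■
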